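# A LOWER BOUND FOR DECISION MAKING ON NOISY MARKOV CHAINS OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown stationary Markov chain of order $k$ on $r$ states is observed through a fixed, known channel whose output distributions are linearly independent. The current state is to be guessed almost as well as if the chain were known. With unrestricted computation, about $r^k$ observations suffice at any fixed noise level. Raviv's reciprocal-basis estimates give a polynomial-time procedure, but its observation requirement grows with the noise. We show that such growth is unavoidable for two broad classes of procedures.

For the symmetric channel with correlation $\theta<1$ on a prime number $r$ of states, about $(1+(r-1)\theta^{-2})^k$ observations suffice in polynomial time, and about $\theta^{-2(1-1/r)k}$ are necessary. The lower bound holds for all polynomial-time procedures if sparse parity with noise is hard. Without any hypothesis, it holds for procedures that learn from averages over blocks, known only to sampling accuracy, and decide from one block. Here blocks may have length $2^{ck}$ and there may be $\exp(2^{ck})$ averages, for some $c>0$.

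## INTRODUCTION AND SUMMARY

Raviv [1] extended Robbins' empirical Bayes method [2] to a Markov chain seen through a known channel. He estimated the transition probabilities by averaging products of functions reciprocal to the channel densities, and he noted that longer products serve for a chain of order $k$. His results are asymptotic in the number of observations. We ask how many observations are needed when $k$ is large.

The variance of a product of $k+1$ reciprocal functions is exponential in $k$, at a rate that grows with the noise. This cost is not statistical: the method of Han, Jiang and Wu [3] needs only about $r^k$ observations. That method, however, sums over all hidden paths, and its known implementation takes time doubly exponential in $k$. The question is whether a feasible procedure can do as well.

Consider the channel that transmits the state with probability $\theta\in(0,1)$ and otherwise emits a uniformly random state, with $r$ prime. Up to a factor $1\pm\varepsilon$ in the exponent, the answer is as follows.

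| Procedures | Observations | Theorem |
|---|---|---|
| Unrestricted | $r^k$ suffice | 2.3(a), essentially [3] |
| Raviv's estimates, polynomial time | $(1+(r-1)\theta^{-2})^k$ suffice | 2.3(b) |
| Block procedures (Definition 2) of limited size | $\theta^{-2(1-1/r)k}$ needed | 3.5, unconditional |
| All polynomial-time procedures | $\theta^{-2(1-1/r)k}$ needed | 3.6, under hypothesis (S) |

Thus, under (S), the power $2$ of $1/\theta$ that comes with Raviv's estimates can be lowered by at most $2/r$. No smaller power works for all $r$. A polynomial-time procedure exists for each fixed channel, but the degree of its sample size, as a polynomial in the model size $r^k$, must grow without bound with the noise. The theorems are proved for general channels.

Earlier hardness results for learning or predicting hidden Markov processes keep a running parity in a part of the state that the observations do not show at all [3–7]. Mossel and Roch [5] showed that nonsingular models are learnable in polynomial time. Golowich, Moitra and Rohatgi [8] have a lower bound that depends on the noise, but it concerns planning in a known controlled system. In our problem every symbol of the chain passes through the same invertible channel, and the chain remembers nothing except its last $k$ symbols. The construction must hide a computation in these exposed symbols, using nearly the whole memory as a mask. It must also affect a fixed fraction of the decisions. We know of no earlier lower bound for this problem that grows with the noise.

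Several tools are borrowed. Masking by a coset of a linear code goes back to Wyner [9], and masking a computation against noisy measurements to Chari et al. [10]. Block procedures are a form of the statistical query model, and we use the correlation argument of Feldman et al. [11].

Sec. I formulates the problem. Sec. II gives the upper bounds. Sec. III contains the construction, the lower bounds, and examples.

## I. FORMULATION OF THE PROBLEM

### A. NOTATION AND TERMINOLOGY

Superscripts on states and observations denote time. Let $\{\lambda^s\}$, $-\infty<s<\infty$, be a stationary Markov chain of order $k$ on $\Lambda=\{0,\dots,r-1\}$, with law $\mathbf P$. We call it *positive* if all its transition probabilities are positive. A positive chain is regular in the sense of [1].

Given the chain, the observations $x^s$ are independent, and $x^s$ has the known law $P_i$ when $\lambda^s=i$. Let $f_i$ be the density of $P_i$ with respect to $\mu=r^{-1}\sum_iP_i$. We assume Raviv's condition that the $f_i$ are linearly independent. The channel is fixed, and all limits are taken as $k\to\infty$ unless otherwise stated.

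Three constants of the channel will be used. First, let $\gamma>0$ be the largest number such that

$$\Big\|\sum_ic_if_i\Big\|_{L^1(\mu)}\ge\gamma\sum_i|c_i|\qquad\text{whenever }\sum_ic_i=0. \tag{1}$$

Second, fix bounded functions $h_i$ with $\int h_if_j\,d\mu=\delta_{ij}$, for instance Raviv's reciprocal basis, and put

$$V=\max_j\sum_i\int h_i^2f_j\,d\mu\ \ge 1. \tag{2}$$

Third, fix a prime $q$ and distributions $\Gamma_0,\dots,\Gamma_{q-1}$ on $\Lambda$ with disjoint supports. A *letter* $u\in\mathbb F_q$ is written by drawing a state from $\Gamma_u$. It can be read back from that state, and it produces an observation with law $W_u=\sum_i\Gamma_u(i)P_i$. With $\overline W=q^{-1}\sum_uW_u$ and $\omega=e^{2\pi i/q}$, define

$$\psi_c=\frac1q\sum_u\omega^{cu}\frac{dW_u}{d\overline W},\qquad \rho=\max_{c\ne0}\|\psi_c\|_{L^2(\overline W)},\qquad B=\rho^{-2(1-1/q)}. \tag{3}$$

Then $\psi_0=1$ and $0<\rho\le1$. When $r$ is prime we may take $q=r$ and let the letters be the states themselves.

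### B. THE CASE WHERE $\mathbf P$ IS KNOWN

A decision function $t$ guesses $\lambda^n$ from $x^1,\dots,x^n$. Let $R_n(t,\mathbf P)$ be its probability of error, and let $R_n(\mathbf P)$ be the minimum over $t$. By Lemma 1.1 of [1] and martingale convergence, $R_n(\mathbf P)$ decreases to $R(\mathbf P)$, the least probability of error given the entire past of the observations.

### C. THE CASE WHERE $\mathbf P$ IS UNKNOWN

The *excess loss* of $t$ is

$$\Delta_n(t,\mathbf P)=R_n(t,\mathbf P)-R(\mathbf P)\ge0. \tag{4}$$

**Definition 1.** A number $\beta>1$ is *sufficient* for a class of procedures if some procedure in the class has $\sup_{\mathbf P}\Delta_n\to0$ along $n=\lceil\beta^k\rceil$. The supremum is over all stationary chains of order $k$. *Polynomial time* means polynomial in $n$ and $r^k$.

**Definition 2.** A *block procedure* with length $M$ and sample size $n$ asks a sequence of questions, each of which may depend on the earlier answers. A question is a measurable function $\varphi(x^1,\dots,x^M)$ with values in $[0,1]$. An answer is *admissible* if it differs from $E\varphi$ by at most

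$$n^{-1}+(\operatorname{Var}\varphi/n)^{1/2}. \tag{5}$$

The procedure then chooses a decision function of the last $M$ observations. Its computing time is unrestricted.

The tolerance (5) is the order of the sampling error of an average of $n$ independent copies of $\varphi$. Raviv's rule with a finite window has this form, if his averages are rescaled and trusted only to sampling accuracy.

Both upper bounds rest on the next lemma. It combines the averaging device of [3, Proposition 1] with (1).

A *sequential model* assigns positive probabilities $Q^s(i)$ to $\lambda^s=i$, as functions of the states and observations at times $1,\dots,s-1$. Together with the channel it defines a joint law of states and observations. Let $\hat g^j(x^1,\dots,x^{j-1})$ be the conditional distribution of $\lambda^j$ under this law. Put

$$\hat g=\frac1n\sum_{j=1}^n\hat g^j(x^{n-j+1},\dots,x^{n-1}), \tag{6}$$

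and let $t_Q$ guess an $i$ that maximizes $\hat g_if_i(x^n)$.

**Lemma 1.1.** Let $Z=(\lambda^{1-k},\dots,\lambda^0)$ and

$$D(Q)=E\log\frac{\mathbf P(\lambda^1,\dots,\lambda^n\mid Z)}{\prod_{s=1}^nQ^s(\lambda^s)}. \tag{7}$$

Then $\Delta_n(t_Q,\mathbf P)\le\gamma^{-1}(2D(Q)/n)^{1/2}$.

*Proof.* Let $g$ be the distribution of $\lambda^n$ given all earlier observations. The optimal guess $i^*$ maximizes $g_if_i(x^n)$. If $t_Q$ guesses $i\ne i^*$, then

$$g_{i^*}f_{i^*}-g_if_i\le(g_{i^*}-\hat g_{i^*})f_{i^*}+(\hat g_i-g_i)f_i\le\sum_l|g_l-\hat g_l|f_l .$$

Integrating gives $\Delta_n\le E\|g-\hat g\|_1$. By (1) and Pinsker's inequality, it is enough to show that the relative entropy of $\sum g_if_i$ with respect to $\sum\hat g_if_i$ has mean at most $D(Q)/n$.

Write $p$ and $\hat p$ for the densities of the observations under the true law and under the model. Put $A=E\log p(x^n\mid x^s,\ s<n)$. By concavity and stationarity,

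$$E\log\sum_i\hat g_if_i(x^n)\ge n^{-1}E\log\hat p(x^1,\dots,x^n).$$

Given $Z$, the observations after time $0$ are independent of the earlier ones. Hence $p(x^j\mid Z,x^1,\dots,x^{j-1})$ is the conditional density given $Z$ and the whole past, and its expected logarithm is at least $A$. Thus $nA\le E\log p(x^1,\dots,x^n\mid Z)$.

The mean relative entropy is therefore at most

$$n^{-1}E\log\frac{p(x^1,\dots,x^n\mid Z)}{\hat p(x^1,\dots,x^n)}.$$

Including the states can only increase this relative entropy, and doing so gives $D(Q)/n$. Q.E.D.

## II. THE ESTIMATION PROBLEM

### A. DERIVATION OF ESTIMATES

For a word $w=(w_0,\dots,w_k)$, let $K^s(w)$ count the times $j$ with $k<j<s$ at which $(\lambda^{j-k},\dots,\lambda^j)=w$. Raviv's estimate of this count is

$$\hat K^s(w)=\sum_{k<j<s}Y^j(w),\qquad Y^j(w)=\prod_{l=0}^kh_{w_l}(x^{j-k+l}). \tag{8}$$

We define two sequential models. Both are uniform for $s\le k$. For $s>k$, with $u=(\lambda^{s-k},\dots,\lambda^{s-1})$, they are

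$$Q^s(i)=\frac{K^s(ui)+1}{\sum_l(K^s(ul)+1)},\qquad \hat Q^s(i)=\frac{[\hat K^s(ui)]^++1}{\sum_l([\hat K^s(ul)]^++1)}. \tag{9}$$

The second is the order-$k$ form of estimate (44) of [1], with one added to each count. It depends on the hidden path only through $u$. The forward recursion on $\Lambda^k$ therefore computes $t_{\hat Q}$ in $O(n^2kr^{k+1})$ arithmetic operations and evaluations of the $f_i$ and $h_i$.

### B. CONVERGENCE OF ESTIMATES

**Lemma 2.1.** $D(Q)\le2r^{k+1}\log(n+1)$.

*Proof.* Suppose that the context $u$ is followed $n_i$ times by $i$, and let $n_u=\sum n_i$. The product of the corresponding factors $Q^s$ is the reciprocal of

$$\binom{n_u+r-1}{r-1}\frac{n_u!}{\prod_in_i!}.$$

The product of the true transition probabilities is at most the reciprocal of the second factor. Each context thus contributes at most $(r-1)\log(n+1)$. The first $k$ steps contribute at most $k\log r\le r^k$. Q.E.D.

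**Lemma 2.2.** $D(\hat Q)\le D(Q)+2(1+\log n)^2\big((2k+1)\,n\,(rV)^{k+1}\big)^{1/2}$.

*Proof.* Condition on the hidden path. The errors $\delta^s(w)=\hat K^s(w)-K^s(w)$ have mean zero, and terms of (8) more than $k$ steps apart are independent. So for $s\le n$,

$$E|\delta^s(w)|\le e(w):=\Big((2k+1)\sum_{k<j\le n}E\,Y^j(w)^2\Big)^{1/2}.$$

By (2), $\sum_wE\,Y^j(w)^2\le V^{k+1}$. The Schwarz inequality gives

$$\sum_we(w)\le\big((2k+1)\,n\,(rV)^{k+1}\big)^{1/2}. \tag{10}$$

Put $H=1+\log n$. For $1\le a\le n$ and $y\ge1$ we have $\log(a/y)\le H|a-y|/a$. This is clear if $y\ge a$. Otherwise convexity gives $\log(a/y)\le(a-y)\log a/(a-1)$, and $a\log a/(a-1)\le1+\log a$.

Apply this inequality to the numerators in (9), and apply $\log(1+y)\le y$ to the denominators. We obtain

$$\log\frac{Q^s(i)}{\hat Q^s(i)}\le\frac{H|\delta^s(ui)|}{K^s(ui)+1}+\frac{\sum_l|\delta^s(ul)|}{\sum_lK^s(ul)+r}.$$

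Set $i=\lambda^s$, take conditional expectations, and sum over $s$. At the successive occurrences of a given word or context, its count is $0,1,2,\dots$. Each resulting harmonic sum is at most $H$. The total is at most $(H^2+H)\sum_we(w)$, and (10) completes the proof. Q.E.D.

Lemma 1.1 now gives the upper bounds.

**Theorem 2.3.** For every stationary chain of order $k$,

$$\text{(a)}\quad\Delta_n(t_Q,\mathbf P)\le\frac2\gamma\left[\frac{r^{k+1}\log(n+1)}n\right]^{1/2},$$

$$\text{(b)}\quad\Delta_n(t_{\hat Q},\mathbf P)\le\frac2\gamma\left[\frac{r^{k+1}\log(n+1)}n+(1+\log n)^2\Big(\frac{(2k+1)(rV)^{k+1}}n\Big)^{1/2}\right]^{1/2}.$$

Hence every $\beta>r$ is sufficient for unrestricted procedures, and every $\beta>rV$ is sufficient in polynomial time.

## III. LIMITS OF ADAPTIVE DECISION MAKING

Throughout Secs. III.A and III.B we assume $\rho<1$ and fix $0<\varepsilon<1$. If the $P_i$ were pairwise singular, then $\rho$ would equal $1$. We may therefore number the states so that

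$$e_0=\tfrac12\int\min(f_0,f_1)\,d\mu>0.$$

Put $\tau=e_0/2$ and $n_0=B^{(1-\varepsilon)k}$.

### A. A FAMILY OF CHAINS

The chain will display several random indices in an error-correcting code. It adds up the corresponding entries of secret tables, and then displays the sum with a little noise. An observer who knows the tables can predict the sum. The partial sums would reveal the tables, so they are kept only as parity checks on almost $k$ random letters.

**Constants.** Choose an integer $L\ge9$ such that

$$\Big(1-\frac1q-\frac1L\Big)\frac{L-4}{L+1}\ge\Big(1-\frac1q\Big)\Big(1-\frac\varepsilon4\Big). \tag{11}$$

Put $b=\lfloor k/(L+1)\rfloor$ and $z=\lfloor b/L\rfloor$.

Since $P_0\ne P_1$, the channel restricted to the states $0,1$ has positive capacity. By Shannon's coding theorem there are a constant $\kappa>0$ and $N=2^{\lfloor\kappa k\rfloor}$ distinct codewords in $\{0,1\}^z$ that can be decoded from the observations with error probability $o(1)$. Choose an integer $C$ with $n_0^2\le N^C$ for large $k$.

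The number of tables will be a constant $d$, chosen later. None of $L,\kappa,C$ depends on it. Given $d$, put $m=\lfloor\delta k\rfloor$, with $\delta>0$ so small that for large $k$

$$m\le\min(z,\log_2N),\qquad q^{dm}<e^{k/L^2},\qquad q^{dm}\le B^{\varepsilon k/8}. \tag{12}$$

**Layout.** Time is divided into *rounds* of length $T=(L+d)b$. A round consists of $L+d$ *frames* of length $b$. Frame $j$ begins with the header consisting of one $0$, then $L+j$ ones, then $L+d+1-j$ zeros.

In the rest of the frame, every $L$-th position holds the state $0$. Of the remaining positions, the first $z$ are *open* and the other $b'$ are *masked*. For large $k$ we have $b'\ge(1-3/L)b$ and $m\le b/2$, so

$$Lb'-m\ge\frac{L-4}{L+1}\,k\ge\frac k2. \tag{13}$$

No run of $L$ ones occurs outside a header. The word consisting of a $0$, exactly $L+j$ ones, and a $0$ therefore occurs precisely at the beginnings of the frames numbered $j$.

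Let $v$ denote the vector of letters at the masked positions of one round.

**Lemma 3.1.** For large $k$ there are matrices $A_1,\dots,A_d$ over $\mathbb F_q$, each with $m$ rows and with columns indexed by the masked positions of a round, such that:

(i) $A_i$ vanishes outside frames $i,\dots,L+i-1$;

(ii) on the last $m$ masked positions of frame $L+i-1$, $A_i$ is the identity;

(iii) for every nonzero $\alpha=(\alpha_1,\dots,\alpha_d)\in\mathbb F_q^{dm}$, the vector $\alpha A=\sum_i\alpha_iA_i$ has at least $(1-1/q)(1-\varepsilon/4)k$ nonzero entries.

*Proof.* Choose all entries not prescribed by (i) and (ii) independently and uniformly. Fix $\alpha$ and an $i$ with $\alpha_i\ne0$. On the $Lb'-m$ columns where $A_i$ is random, the entries of $\alpha A$ are independent and uniform.

By Hoeffding's inequality and (13), the probability that the nonzero fraction of these entries is below $1-1/q-1/L$ is at most $e^{-k/L^2}$. By (12), some choice of the matrices avoids this event for every $\alpha\ne0$. Now (iii) follows from (11) and (13). Q.E.D.

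**The chain.** A *key* $F=(F_1,\dots,F_d)$ consists of $d$ tables $F_i:\{1,\dots,N\}\to\{0,1\}^m$. Given the key, rounds are generated independently as follows.

1. Draw independent uniform indices $a_1,\dots,a_d\in\{1,\dots,N\}$. Put $S_0=0$ and $S_i=S_{i-1}\oplus F_i(a_i)$, where $\oplus$ is addition modulo $2$.
2. Write the codeword of $a_i$ in the open positions of frame $L+i-1$.
3. Write $y=S_d\oplus e$ in the first $m$ open positions of frame $L+d$, where the bits of $e$ are independent and equal $1$ with probability $\tau$. Call these the *target* positions. All other open positions hold $0$.
4. Generate the masked letters in time order. The last $m$ letters of frame $L+i-1$ are chosen to make $A_iv=S_i$, with $S_i$ regarded as a vector over $\mathbb F_q$. All other letters are independent and uniform. Each letter $u$ is written as a state drawn from $\Gamma_u$.

Step 4 is possible by (i) and (ii). Given the indices, it makes $v$ uniform on the solutions of $A_iv=S_i$, $i=1,\dots,d$.

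Shift the sequence of rounds by a uniform random amount modulo $T$. The position of the present within its round is called the *phase*. Denote the resulting stationary law by $\mathbf P_F$.

We shall compare it with two other processes. In the *ideal* process, all masked letters are uniform and independent of everything else. The *null* process is the ideal process with $y$ also uniform and independent. It does not depend on $F$.

**Lemma 3.2.** For large $k$:

(a) $\mathbf P_F$ is a Markov chain of order $k$.

(b) Consider an interval of time that meets at most $\nu$ rounds. Given the phase and all unmasked states, the law of its observations under $\mathbf P_F$ has relative entropy at most $\nu B^{-\varepsilon k/2}/n_0$ with respect to that under the ideal process.

*Proof.* (a) The last $k$ states contain a complete header, so they determine the phase. They also contain the elapsed part of the current frame and the $L$ preceding frames. We check that this fixes the conditional law of the next state given the whole past.

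Fixed states and free letters depend only on the phase. The law of a codeword symbol depends only on the part of that codeword already written.

For a constrained letter in frame $L+i-1$ we need $S_i$ and the earlier letters in the support of $A_i$. The index $a_i$ is in the current frame. For $i>1$, the value $S_{i-1}=A_{i-1}v$ can be read from the $L$ preceding frames. Hence all these data are available.

Finally, the law of a target bit depends only on $S_d=A_dv$, which can be read from the $L$ preceding frames.

(b) The unmasked states determine the indices, and hence $S=(S_1,\dots,S_d)$. Given them, the density of $v$ with respect to the uniform law is

$$\prod_iq^m\,\mathbf 1\{A_iv=S_i\}=\sum_\alpha\omega^{(\alpha A)\cdot v-\alpha\cdot S}.$$

The observations $x_p$ at the masked positions $p$ of the round consequently have density

$$1+\sum_{\alpha\ne0}\omega^{-\alpha\cdot S}\prod_p\psi_{(\alpha A)_p}(x_p) \tag{14}$$

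with respect to their ideal law, which is a product of copies of $\overline W$.

By (iii), each product in (14) has $L^2$ norm at most $B^{-(1-\varepsilon/4)k/2}$. By the triangle inequality and (12), the $\chi^2$ divergence is at most

$$q^{2dm}B^{-(1-\varepsilon/4)k}\le B^{-(1-\varepsilon/2)k}=B^{-\varepsilon k/2}/n_0 .$$

Relative entropy is at most the $\chi^2$ divergence. It adds over rounds, and it does not increase when observations are discarded. The unmasked positions contribute nothing. Q.E.D.

The *target error* of a decision function is its probability of error given that the present is a target position.

**Lemma 3.3.** Under the null process, every decision function has target error at least $e_0$. If a decision function $t$ has target error $e$ under $\mathbf P_F$, then

$$\Delta_n(t,\mathbf P_F)\ge\frac mT\,(e-\tau-o(1)), \tag{15}$$

uniformly in $F$, $n$ and $t$. Moreover $m/T\ge\delta/(2(L+d))$ for large $k$.

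*Proof.* Under the null process, a target state is a fair bit independent of all earlier observations. This gives the first assertion.

Under $\mathbf P_F$, the infinite past of the observations determines the phase almost surely. To see this, let $w$ be the word consisting of a $0$, then $L+1$ ones, then a $0$. Given the hidden path, $\prod_lh_{w_l}(x^{s+l})$ has mean $1$ if a round begins at $s$, and mean $0$ otherwise. Average this product over $s-T,s-2T,\dots$ and apply the strong law of large numbers.

An observer who knows $F$ and the infinite past can therefore act as follows. Away from target positions, use $t$. At a target position, decode the $d$ indices of the current round and guess the appropriate bit of $S_d$. The target error of this rule is at most $\tau+o(1)$, and its overall error is at least $R(\mathbf P_F)$. Subtraction gives (15). The last assertion follows from $T\le(L+d)k$. Q.E.D.

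**Lemma 3.4.** For fixed $k$ and any stationary chain $\mathbf P$ of order $k$, there are positive chains $\mathbf P_\eta$ of order $k$ such that, as $\eta\to0$, the law of every finite block converges to its law under $\mathbf P$, and $\limsup R(\mathbf P_\eta)\le R(\mathbf P)$.

*Proof.* Mix the law of $k+1$ consecutive states with the uniform law, giving the latter weight $\eta$. The two $k$-dimensional marginals of the mixture agree, so it defines a stationary positive chain.

Along any finite word of positive $\mathbf P$-probability, the initial and transition probabilities converge. This proves convergence of the block laws. Hence, for every $n$,

$$\limsup_{\eta\to0}R(\mathbf P_\eta)\le\lim_{\eta\to0}R_n(\mathbf P_\eta)=R_n(\mathbf P).$$

Let $n\to\infty$. Q.E.D.

### B. LOWER BOUNDS

**Theorem 3.5.** Let $\rho<1$ and $0<\varepsilon<1$. There is a constant $c>0$ such that the following holds for all large $k$. Suppose that a block procedure has length $M\le2^{ck}$ and sample size $n\le B^{(1-\varepsilon)k}$, and asks at most $\exp(2^{ck})$ questions. Then there are a positive chain of order $k$ and admissible answers for which its excess loss is at least $c$.

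*Proof.* Take $d=4(C+2)$. Choose $c$ so small that $2^{ck}\le\min(N^{1/4},B^{\varepsilon k/4})$ for large $k$.

Answer each question with its expectation under the null process. This fixes the questions and the final decision function $t$, independently of the key. We shall find a key for which these answers are admissible and $t$ is poor.

*Step 1: the ideal and null processes.* A block meets at most $M$ rounds. The ideal and null processes are obtained by the same randomized operation from the pairs $(a,y)$ of these rounds, and the operation does not involve $F$. Thus the expectation of each question, and also the target error of $t$, is the expectation of some fixed function $\Phi$ of $M$ independent pairs, with $0\le\Phi\le1$.

Under the null process a pair is uniform. Under the ideal process its density with respect to the uniform law is

$$G_F(a,y)=\sum_{I\subseteq\{1,\dots,m\}}(1-2\tau)^{|I|}\chi_I(y)\prod_{i=1}^d\chi_I(F_i(a_i)),$$

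where $\chi_I(y)=(-1)^{\sum_{l\in I}y_l}$. Taking inner products under the uniform law,

$$\langle G_F,G_{F'}\rangle=1+\sum_{I\ne\emptyset}(1-2\tau)^{2|I|}\prod_{i=1}^d\frac1N\sum_{a=1}^N\chi_I\big(F_i(a)\oplus F_i'(a)\big). \tag{16}$$

Fix $F$ and let $F'$ be uniform. Each inner average in (16) is a mean of $N$ independent fair signs. Recall that $2^m\le N$. Outside an event of probability $p_0=2dNe^{-\sqrt N/2}$, all these averages have modulus at most $N^{-1/4}$, and then

$$|\langle G_F,G_{F'}\rangle-1|\le N^{1-d/4}=N^{-C-1}.$$

Put $U_F=G_F^{\otimes M}-1$ and $\xi=1/(3n_0)$, so that $\xi^2\ge N^{-C}/9$. Outside the exceptional event, for large $k$,

$$\langle U_F,U_{F'}\rangle=\langle G_F,G_{F'}\rangle^M-1\le2MN^{-C-1}\le\xi^2/2 .$$

In every case this inner product is at most $N^M$.

Let $\mathcal B$ be the set of keys with $\langle\Phi,U_F\rangle>\xi$, and let $p$ be its probability for a uniform key. Since $\|\Phi\|_2\le1$,

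$$p^2\xi^2\le\big\|E_F[\mathbf 1_{\mathcal B}(F)U_F]\big\|_2^2\le p^2\xi^2/2+p\,p_0N^M .$$

As $M\le N^{1/4}$, it follows that $p\le2p_0N^M/\xi^2\le e^{-\sqrt N/3}$ for large $k$. The same bound holds for deviations below $-\xi$.

There are at most $\exp(N^{1/4})+1$ functions $\Phi$ to consider. So there is a key $F$ for which all their ideal and null expectations differ by at most $\xi$. Fix such a key.

*Step 2: the true and ideal processes.* Let $p_1,p_2$ be the densities of a block of observations under $\mathbf P_F$ and under the ideal process. Put $H=\|\sqrt{p_1}-\sqrt{p_2}\|_2$. Since $H^2$ is at most the relative entropy, Lemma 3.2(b) gives $H^2\le B^{-\varepsilon k/4}/n_0$.

Let a question $\varphi$ have variance $\sigma^2$ under $\mathbf P_F$. Subtract its mean, and use

$$p_1-p_2=2\sqrt{p_1}\,(\sqrt{p_1}-\sqrt{p_2})-(\sqrt{p_1}-\sqrt{p_2})^2 .$$

The two expectations of $\varphi$ are seen to differ by at most $2H\sigma+H^2$. With Step 1, every answer is therefore within

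$$\tfrac23\big(n_0^{-1}+\sigma n_0^{-1/2}\big)$$

of the true expectation, for large $k$. This is strictly less than the tolerance (5).

*Step 3: the excess loss.* By Lemma 3.3, Step 1, Lemma 3.2(b) and Pinsker's inequality, the target error of $t$ under $\mathbf P_F$ is at least $e_0-o(1)$. By (15), its excess loss is at least $(m/T)(e_0/2-o(1))$, which is bounded away from zero.

Replace $\mathbf P_F$ by a sufficiently close positive chain from Lemma 3.4. The answers remain admissible, and the excess loss remains bounded away from zero. Decrease $c$ if necessary. Q.E.D.

To treat procedures that use the observations in an arbitrary way, we need a hardness hypothesis. By Theorem 2.3(a), some restriction on computation is indispensable.

Let $f^{(1)},\dots,f^{(d)}:\{1,\dots,N\}\to\{0,1\}$ be independent uniform secret tables. A *noisy parity sample* is $(a_1,\dots,a_d,y)$, where the $a_i$ are independent uniform indices and

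$$y=f^{(1)}(a_1)\oplus\dots\oplus f^{(d)}(a_d)\oplus e .$$

The bit $e$ equals $1$ with probability $\tau$. Different samples use the same tables and independent indices and noise.

> **(S)** For every $\tau\in(0,\frac12)$ and every $C$ there is a $d$ such that every sequence of circuits of size polynomial in $N$ has advantage $o(1/\log N)$ in distinguishing $N^C$ noisy parity samples from $N^C$ uniform samples.

This is a form of the usual, unproved, hardness assumption for sparse parity with noise [12,13]. The known polynomial-time attacks need roughly $N^{d/2}$ samples, whereas (S) requires only that the exponent be unbounded in $d$. The version with one table of size $dN$ implies this one: divide the table into $d$ equal parts, and keep the constant fraction of samples having one index in each part.

**Theorem 3.6.** Assume (S). Let the observations take finitely many values, and let $\rho<1$ and $0<\varepsilon<1$. There is a constant $c>0$, depending only on the channel and $\varepsilon$, with the following property. Let $n_k\le B^{(1-\varepsilon)k}$, and let $t_k$ be decision functions of $n_k$ observations, computed by possibly randomized circuits of size $2^{O(k)}$. Then for all large $k$ some positive chain $\mathbf P$ of order $k$ has

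$$\Delta_{n_k}(t_k,\mathbf P)\ge c .$$

In particular, no $\beta<B$ is sufficient in polynomial time.

*Proof.* Take the $d$ supplied by (S) for our $\tau$ and $C$. Let the key be uniform. We claim that the target error of $t_k$ under the ideal process, averaged over the key, differs by $o(1)$ from its target error under the null process.

Given $n_k\le N^C$ pairs $(a,y)$ with $y\in\{0,1\}^m$, perform the following test.

1. Make one round from each pair, using independent uniform masked letters.
2. Choose the present uniformly among the target positions of the last round.
3. Pass the last $n_k$ states through the channel, and run $t_k$.
4. Report whether its guess is wrong.

The test needs the codewords but not the key. It can be carried out, up to a sampling error $o(1)$, by a circuit of size $2^{O(k)}=N^{O(1)}$. On pairs generated with the key, it reports an error with the ideal target error probability. On uniform pairs, it does so with the null target error probability.

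Suppose these probabilities differ by a fixed $c'>0$ for infinitely many $k$. Pass to a subsequence on which the values of $N$ are distinct. Replace the $m$ coordinates of $y$ by uniform bits, one coordinate at a time. For large $k$, some replacement changes the reporting probability by at least $c'/(2m)$.

The $m$ coordinates use independent binary tables and independent noise. Given the samples of the problem in (S), we can therefore put their labels in the coordinate in question and simulate all the other coordinates ourselves. This yields a circuit of polynomial size with advantage at least $c'/(2\log_2N)$, contrary to (S). The claim is proved.

By Lemma 3.3, some key $F$ thus gives ideal target error at least $e_0-o(1)$. The $n_k$ observations meet at most $n_k\le n_0$ rounds. Lemma 3.2(b) bounds the relative entropy by $B^{-\varepsilon k/2}=o(1)$, so the target error under $\mathbf P_F$ is also at least $e_0-o(1)$.

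Now apply (15) and Lemma 3.4. We may take $c=\delta e_0/(8(L+d))$, which does not depend on the circuits. Q.E.D.

**Corollary 3.7.** Assume (S), and consider any channel with finitely many outputs, linearly independent densities, and $\gamma<1$. In polynomial time, every $\beta>(3r/\gamma)^2$ is sufficient and no $\beta<\gamma^{-1/2}$ is sufficient.

*Proof.* Write an extremal vector in (1), normalized to have $\ell^1$ norm $2$, as $\Gamma_0-\Gamma_1$ with disjoint supports. Take $q=2$. Since $|\psi_1|\le1$,

$$\rho^2\le\int|\psi_1|\,d\overline W=\gamma .$$

Hence $B\ge\gamma^{-1/2}$, and Theorem 3.6 applies.

For arbitrary coefficients $c_i$, we have $|\sum c_i|\le\|\sum c_if_i\|_1$. Subtracting $\sum c_i$ from one coefficient and using (1) gives

$$\sum|c_i|\le3\gamma^{-1}\Big\|\sum c_if_i\Big\|_1 .$$

By the Hahn–Banach theorem we may choose $|h_i|\le3/\gamma$. Then $rV\le(3r/\gamma)^2$, and Theorem 2.3(b) applies. Q.E.D.

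### C. REMARKS

The lower bounds concern an excess loss that does not tend to zero with $k$. They apply to procedures that never estimate $\mathbf P$, as well as to those that do. The constant $c$ is small and depends on the channel and on $\varepsilon$.

They separate feasible procedures from unrestricted ones when $B>r$. No separation is proved at low noise, where $B\le r$. Some limit on $M$ in Theorem 3.5 is necessary: with $M\ge r^{(1+\varepsilon)k}$, the rule $t_Q$ succeeds without asking any question.

For a fixed channel we have not determined the least sufficient $\beta$ between $B$ and $rV$. The factor $1-1/q$ in (3) is the Plotkin limit on the relative distance of a large $q$-ary code. A better choice of the matrices in Lemma 3.1 cannot remove it.

### D. EXAMPLES

**The symmetric channel.** Let $r$ be prime. Let $x=\lambda$ with probability $\theta\in(0,1)$, and otherwise let $x$ be uniform on $\Lambda$. With $q=r$ we find $\psi_c(x)=\theta\omega^{cx}$ for $c\ne0$, so $\rho=\theta$. The reciprocal basis is

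$$h_i(x)=\frac1r+\frac{\mathbf 1\{x=i\}-1/r}{\theta}.$$

Consequently

$$B=\theta^{-2(1-1/r)},\qquad rV=1+(r-1)\theta^{-2}. \tag{17}$$

Suppose that a base of the form $C_r\theta^{-a}$ were sufficient in polynomial time for all primes $r$ and all $\theta$. If $a<2$, choose $r$ with $2(1-1/r)>a$ and then take $\theta$ small. This contradicts Theorem 3.6. Under (S), the best such power is therefore exactly $a=2$, and Raviv's estimates attain it.

For a numerical case take $r=2$ and $\theta=0.1$. About $2^k$ observations suffice for an unrestricted procedure, and about $101^k$ suffice for Raviv's estimates. Under (S), every polynomial-time procedure needs about $10^k$.

**The erasure channel.** Again let $r$ be prime. Let the state be shown with probability $\theta$ and erased otherwise. Then $\rho^2=\theta$, and we may take $h_i(x)=\mathbf 1\{x=i\}/\theta$. The two bases are $B=\theta^{-(1-1/r)}$ and $rV=r/\theta$.

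**A binary signal in gaussian noise.** This is the channel worked out in [1]. After rescaling, the observation is $\pm a$ plus a standard gaussian variable. Here $\psi_1(x)=\tanh(ax)$, and $\rho/a\to1$ as $a\to0$. The functions $(1\pm\psi_1/\rho^2)/2$ form a reciprocal basis, and they give

$$B=\rho^{-1},\qquad rV=1+\rho^{-2}.$$

By Theorems 2.3 and 3.5, when the signal is weak, Raviv's estimates need at most about $\rho^{-2k}$ observations. Block procedures within the limits of Theorem 3.5 need at least about the square root of that number. Yet about $2^k$ observations contain all the information required.
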